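\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\tf}{\widetilde{f}}

\begin{document}
\title{The number of noisy function values needed\\ to approximate a Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the Hessian of a $\mathcal C^4$ function of $n$ variables can be recovered from $m$ function values, each in error by at most $\eps$, when $n$ and $m$ are fixed and $\eps\to0$. Forward differences give an error of order $\eps^{1/3}$ from $(n+1)(n+2)/2$ values, and centered differences give $\eps^{1/2}$ from $n^2+n+1$ values. For $n\ge6$ there is a third regime between these two. An explicit formula whose sample set has two different radii gives $\eps^{3/8}$ from $\lceil 3n(n+3)/4\rceil+1$ values.

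Lower bounds are proved for all methods, including adaptive and randomized ones. Improving on $\eps^{1/3}$ takes at least $3n(n+1)/4$ values, and improving on $\eps^{3/8}$ takes exactly $n^2+n+1$. This determines the order of the minimax error for every $m$ outside a window of $O(n)$ values. For fully quadratic models, the corresponding threshold is located to within one evaluation. For the $k$th derivative of a $\mathcal C^{k+2}$ function, the cost of every error exponent is determined to leading order in $n$, and it is a staircase with $k+1$ steps.
\end{abstract}

\section{Introduction}

Model-based derivative-free optimization (DFO) replaces the gradient and Hessian of an objective function by approximations built from function values \cite{AH,CSV}. These values are often expensive, and they carry errors from rounding, discretization or simulation. A Hessian approximation should therefore use few values and tolerate errors in them.

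The standard constructions are finite differences, quadratic interpolation and simplex Hessians \cite{CSV,CV}; see \cite[Section 5.2]{BCS} for a recent survey and \cite{CHR} for recent directional error bounds. Hare, Jarry-Bolduc and Planiden \cite{HJP} gave a common matrix framework through the \emph{generalized simplex Hessian (GSH)} and the \emph{generalized centered simplex Hessian (GCSH)}. On a minimal poised set, the GSH is order-1 accurate and uses $(n+1)(n+2)/2$ points. The GCSH is order-2 accurate, and \cite{HJP} asks how small its sample set can be. One can take $n^2+n+1$ points \cite{JP}, as in the classical centered formula \cite[Section 25.3]{AS}. With step $h$ and errors of size $\eps$ in the values, the two approximations have errors $O(h+\eps/h^2)$ and $O(h^2+\eps/h^2)$. The best steps give $\eps^{1/3}$ and $\eps^{1/2}$.

Much is known about choosing the step of a given formula \cite{GMSW,SXXN}, and about the best weights and rates on given nodes \cite{DS1,DS2}. For gradients, optimal estimators and sample sets under stochastic noise are studied in \cite{LLZ,LPKJ}. These works leave open the question behind the search for minimal sample sets: \emph{what accuracy can be obtained from $m$ function values, if the points and the method are unrestricted?}

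We answer this question for $\mathcal C^4$ functions, the class on which the GCSH is analyzed in \cite{HJP}. The dimension $n$ and the budget $m$ are fixed, $\eps\to0$, and constants may depend on $n$ and $m$. Put
\[
q_n=\left\lceil \tfrac34\,n(n+3)\right\rceil .
\]
Theorem \ref{thm:main} shows that the minimax error, over all adaptive and randomized methods, has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Number of evaluations & Error & Attained by\\
\hline
$m<\frac12(n+1)(n+2)$ & $1$ & the zero matrix\\
$\frac12(n+1)(n+2)\le m<\frac34n(n+1)$ & $\eps^{1/3}$ & the GSH\\
$q_n+1\le m\le n^2+n$ & $\eps^{3/8}$ & the two-radius Hessian\\
$m\ge n^2+n+1$ & $\eps^{1/2}$ & the GCSH\\
\hline
\end{tabular}
\end{center}
Between the second and third rows lie at most $\frac32n+2$ values of $m$, which we do not settle. The third row is nonempty for $n\ge6$, and to our knowledge no formula of this kind was known. Like the GSH, the new formula subtracts first derivatives at nearby points. The error bounds of \cite{HJP} favour direction matrices with comparable radii. Here the radii are $\eps^{3/8}$ and $\eps^{1/4}$, and no formula obtained by rescaling one fixed sample set can reach the same accuracy with so few points.

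The same ideas give two further results. A fully quadratic model of a $\mathcal C^4$ function, up to its constant term, can be built on a ball of radius $\eps^{3/8}$ from $q_n+1$ values. With fewer than $q_n$ values, the radius cannot go below the usual order $\eps^{1/3}$ (Theorem \ref{thm:model}). For the $k$th derivative of a $\mathcal C^{k+2}$ function and large $n$, the optimal cost per distinct entry passes through the values
\[
1,\quad 1+\tfrac1k,\quad 1+\tfrac1{k-1},\quad\dots,\quad\tfrac32,\quad 2
\]
as the required accuracy increases. Theorem \ref{thm:higher} gives the exact position of every jump.

Several tools come from elsewhere. Lemmas \ref{lem:HB} and \ref{lem:gauss} are versions of standard arguments in optimal recovery and information-based complexity \cite{MR,Pl}. Saving operations through a vanishing ratio of scales, at a cost in precision, is the idea behind approximate matrix multiplication \cite{BCRL}. Our dimension counts are in the spirit of M\"oller's lower bound for cubature \cite{Mo}.

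We proceed as follows. Section \ref{sec:prelim} defines the minimax error and reduces its study to that of sample sets. Section \ref{sec:two} constructs the two-radius Hessian and bounds its error. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:min} combines these results for Hessians and treats quadratic models. Section \ref{sec:higher} deals with derivatives of every order, and Section \ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The point of interest is the origin of $\R^n$, and $\B$ is the closed unit ball. The coordinate vectors are $e^1,\dots,e^n$. Vectors carry the Euclidean norm, and matrices and tensors carry the Frobenius norm. For an integer $s$ and $f\in\mathcal C^s(\B)$, we set
\[
\|f\|_s=\max_{|\alpha|\le s}\ \max_{x\in\B}|\partial^\alpha f(x)|.
\]
If $p$ is a polynomial, then $|p|$ is the Euclidean norm of its coefficient vector and $p_{[j]}$ is its homogeneous part of degree $j$. A \emph{form} is a homogeneous polynomial. The forms of degree $k$ make up a space of dimension
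\[
r_k=\binom{n+k-1}{k},
\]
which is also the number of distinct entries of $\nabla^kf(0)$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n,m,k,s$, and $A\asymp B$ means $cB\le A\le CB$. We assume throughout that $\eps>0$ is smaller than such a constant.

\begin{df}[Method]
An \emph{$m$-evaluation method} selects points $y^1,\dots,y^m\in\B$ in turn, receives the numbers $z_i=f(y^i)+\eta_i$, and returns an output. Each $y^i$ is a Borel function of $z_1,\dots,z_{i-1}$ and of a random seed. The output is a Borel function of $z_1,\dots,z_m$ and of the seed. The method may depend on $\eps$. The pair $(f,\eta)$ is \emph{$s$-admissible} if $\|f\|_s\le1$ and $\max_i|\eta_i|\le\eps$.
\end{df}

\begin{df}[Minimax error]
For $s>k\ge1$, define
\[
\E_{k,s}(m,\eps)=\inf\ \sup\ \mathbb E\,\big\|\text{output}-\nabla^kf(0)\big\|.
\]
The infimum is over $m$-evaluation methods, the supremum is over $s$-admissible pairs, and the expectation is over the seed.
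\end{df}

All our upper bounds are attained by deterministic linear formulas whose points are chosen in advance. The next two lemmas connect methods with sample sets, one in each direction.

\begin{lem}[From sample sets to formulas]\label{lem:HB}
Let $Y\subset\B$ contain at most $m$ points. Suppose that $\|\nabla^kf(0)\|\le\theta$ whenever $\|f\|_s\le1$ and $\max_Y|f|\le\eps$. Then some linear formula on $Y$ has error at most $C\theta$ for every $s$-admissible pair.
\end{lem}

\begin{proof}
Give $\mathcal C^s(\B)\times\R^Y$ the norm $\max\{\|f\|_s,\eps^{-1}\|z\|_\infty\}$, and let $|\alpha|=k$. The functional $(f,f|_Y)\mapsto\partial^\alpha f(0)$ has norm at most $\theta$ on the subspace where it is defined. By the Hahn--Banach theorem, it has an extension $\Psi(f,z)=\Psi(f,0)+w^\top z$ of norm at most $\theta$. Then
\[
|\partial^\alpha f(0)-w^\top(f|_Y+\eta)|=|\Psi(f,-\eta)|\le\theta.\qedhere
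\]
\end{proof}

\begin{lem}[From methods to sample sets]\label{lem:gauss}
Let $g_1,\dots,g_N\in\mathcal C^s(\B)$ satisfy $\|g_j\|_s\le K_0$, and write $g_a=\sum_ja_jg_j$ for $a\in\R^N$. Let $\Lambda$ be a linear map from $\mathcal C^s(\B)$ to a finite-dimensional normed space. Suppose that an $m$-evaluation method approximates $\Lambda f$ with expected error at most $\theta>0$ for every $s$-admissible pair. Then there is a nonempty set $Y\subset\B$ of at most $m$ points such that
\begin{equation}\label{eq:gauss}
\|\Lambda g_b\|\le C\theta\Big(\|b\|+\eps^{-1}\max_Y|g_b|\Big)\qquad\text{for all }b\in\R^N.
\end{equation}
Here $C$ depends only on $N$, $m$ and $K_0$.
\end{lem}

\begin{proof}
Put $K=4(K_0N+m)$. Run the method on $(g_a,\eta)$, where the $a_j$ and the $\eta_i/\eps$ are independent centered normal variables of variance $K^{-2}$. The expectation of $K_0\|a\|_1+\|\eta\|_1/\eps$ is at most $1/4$, so the pair is admissible with probability at least $3/4$. For each admissible pair, the error is at most $4\theta$ with probability at least $3/4$. Hence there are values of the seed and of $z_1,\dots,z_m$ given which the error is at most $4\theta$ with conditional probability greater than $1/2$.

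These values fix the output and the set $Y=\{y^1,\dots,y^m\}$. Since $y^i$ depends only on the seed and the earlier observations, the conditional density of $a$ is proportional to
\[
\exp\Big(-\frac{K^2}2\Big(\|a\|^2+\eps^{-2}\sum_{i=1}^m\big(z_i-g_a(y^i)\big)^2\Big)\Big).
\]
Take $b$ with $\Lambda g_b\ne0$, and put $V^2=\|b\|^2+\eps^{-2}\sum_ig_b(y^i)^2$. Conditionally on each line $\{a^0+tb:t\in\R\}$, the parameter $t$ is normal with variance $(KV)^{-2}$. The values of $t$ for which the error is at most $4\theta$ lie in an interval of length $8\theta/\|\Lambda g_b\|$. Therefore
\[
\frac12\le\frac{8\theta}{\|\Lambda g_b\|}\cdot\frac{KV}{\sqrt{2\pi}},
\]
which gives \eqref{eq:gauss}.
\end{proof}

We shall need to divide by a linear form on an arbitrary sample set, with constants that do not depend on the set.

\begin{lem}\label{lem:linear}
There is a finite set $\mathcal L$ of linear forms, depending only on $n$ and $m$, with the following property. For every $Y\subset\R^n$ of at most $m$ points, some $\ell\in\mathcal L$ satisfies $|\ell(y)|\ge\|y\|$ for all $y\in Y$.
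\end{lem}

\begin{proof}
Given $m$ unit vectors, some linear form exceeds $1$ in absolute value at all of them. The same form works for all nearby $m$-tuples, and the set of $m$-tuples of unit vectors is compact.
\end{proof}

\section{The two-radius Hessian}\label{sec:two}

In this section, we construct the new approximation. Write $H=\nabla^2f(0)$. Samples along a line give a first and a second directional derivative. If the line passes through the origin and the gradient is already known, then only the second derivative says anything about $H$. If the line is moved off the origin by a small vector $\lambda e^j$, then the first derivative in direction $t$ changes by about $\lambda t^\top He^j$. One line then gives two pieces of information about $H$, and we show that it can be paid for with three evaluations.

Fix radii $0<\lambda\le\rho\le1/4$, and let $\tf(y)$ denote the value received at $y$. We use cubic interpolation at the nodes $-\rho,0,\rho,2\rho$. A cubic $\pi$ satisfies
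\begin{equation}\label{eq:weights}
\pi'(0)=\frac{-2\pi(-\rho)-3\pi(0)+6\pi(\rho)-\pi(2\rho)}{6\rho},\qquad
\pi''(0)=\frac{\pi(-\rho)-2\pi(0)+\pi(\rho)}{\rho^2}.
\end{equation}

\begin{df}[Axes and offset lines]
For $j\in\{1,\dots,n\}$, let $\pi_j$ be the cubic that interpolates $\sigma\mapsto\tf(\sigma e^j)$ at the four nodes. Define
\[
\hg_j=\pi_j'(0),\qquad \hH_{j,j}=\pi_j''(0).
\]
For a triple of indices $\tau=(a,b,j)$ with $a<b$, let $\pi_\tau$ be the cubic such that
\[
\pi_\tau(0)=\pi_j(\lambda),\qquad
\pi_\tau(\sigma)=\tf\big(\lambda e^j+\sigma(e^a+e^b)\big)\quad\text{for }\sigma\in\{-\rho,\rho,2\rho\}.
\]
Define
\[
A_\tau=\tfrac12\big(\pi_\tau''(0)-\hH_{a,a}-\hH_{b,b}\big),\qquad
B_\tau=\tfrac1\lambda\big(\pi_\tau'(0)-\hg_a-\hg_b\big).
\]
\end{df}

The axes use $3n+1$ evaluations. Each triple uses only three more, because the value at $\lambda e^j$ is interpolated from an axis. The number $A_\tau$ approximates $H_{a,b}$, and $B_\tau$ approximates $H_{a,j}+H_{b,j}$. The quotient $B_\tau$ is of the kind used in a GSH with $S=\lambda\operatorname{Id}_n$ and direction matrices $T_j$ that depend on $j$. It remains to select triples that carry no redundant information.

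\begin{df}[Two-radius Hessian]\label{df:two}
Let $I$ be the set of positive integers among $n-1,n-3,n-5,\dots$. Split $I$ into disjoint pairs, with one index left over if $|I|$ is odd. The \emph{two-radius Hessian} $\hH$ is the symmetric matrix with the diagonal defined above and the following off-diagonal entries.
\begin{enumerate}[(i)]
\item For each pair $b<d$ of the splitting,
\[
\hH_{b,b+1}=A_{(b,b+1,d+1)},\qquad
\hH_{d,d+1}=\tfrac12\big(B_{(b,d,d+1)}+B_{(b+1,d,d+1)}-B_{(b,b+1,d+1)}\big).
\]
\item If $b$ is left over, then with $t=e^b+e^{b+1}$,
\[
\hH_{b,b+1}=\frac12\Big(\frac{\tf(-\rho t)-2\tf(0)+\tf(\rho t)}{\rho^2}-\hH_{b,b}-\hH_{b+1,b+1}\Big).
\]
\item For $b\in I$ and $1\le a<b$,
\[
\hH_{a,b}=A_{(a,b,b+1)},\qquad \hH_{a,b+1}=B_{(a,b,b+1)}-\hH_{b,b+1}.
\]
\end{enumerate}
\end{df}

Every index greater than $1$ equals $b$ or $b+1$ for exactly one $b\in I$. Thus each entry above the diagonal is defined exactly once.

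\begin{ex}
For $n=4$ we have $I=\{1,3\}$, and the triples are $(1,2,4)$, $(1,3,4)$ and $(2,3,4)$. The three lines pass through $\lambda e^4$. Their second derivatives give $H_{1,2}$, $H_{1,3}$ and $H_{2,3}$. Their first derivatives give the three pairwise sums of $H_{1,4}$, $H_{2,4}$ and $H_{3,4}$. Nine evaluations therefore yield six off-diagonal entries, where centered differences need twelve.
\end{ex}

\begin{thm}[Error bounds for the two-radius Hessian]\label{thm:two}
Let $f\in\mathcal C^4(\B)$. Let $M_3$ and $M_4$ bound the operator norms of the multilinear maps $\nabla^3f$ and $\nabla^4f$ on $\B$. Suppose that each value is in error by at most $\eps$, and put $\nu=\eps+M_4\rho^4$. Then $\hg$ and $\hH$ are computed from $q_n+1$ evaluations in $\B$, and
\[
\max_j|\hg_j-\partial_jf(0)|\le\frac{3\nu}\rho,\qquad
\max_{i,j}|\hH_{i,j}-H_{i,j}|\le\frac52\Big(M_3\lambda+\frac{9\nu}{\lambda\rho}\Big).
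\]
In particular, if $\eps\le4^{-4}$, $\rho=\eps^{1/4}$ and $\lambda=\eps^{3/8}$, then these errors are at most
\[
3(1+M_4)\,\eps^{3/4}\qquad\text{and}\qquad\tfrac52(M_3+9M_4+9)\,\eps^{3/8}.
\]
\end{thm}

\begin{proof}
The triples $(b,d,d+1)$ and $(b+1,d,d+1)$ in Item (i) already occur in Item (iii), since $b+1<d$. Hence each use of Item (i) or (iii) defines two entries at the cost of one triple. Item (ii) is used at most once, and it defines one entry at the cost of two evaluations. The total is
\[
1+3n+\Big\lceil\frac32\binom n2\Big\rceil=q_n+1 .
\]
All points lie in $\B$, because $\lambda+2\sqrt2\rho<1$.

Let $\phi\in\mathcal C^4[-\rho,2\rho]$ satisfy $|\phi^{(4)}|\le M$, and let $\pi$ interpolate $\phi$ exactly at the four nodes. The usual remainder formulas give
\[
|\pi'(0)-\phi'(0)|\le\frac{M\rho^3}{12},\qquad
|\pi''(0)-\phi''(0)|\le\frac{M\rho^2}{12},\qquad
\max_{[0,\rho]}|\pi-\phi|\le\frac{3M\rho^4}{128}.
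\]
The Lebesgue function of the nodes is at most $5/4$ on $[0,\rho]$. It follows that $|\pi_j(\lambda)-f(\lambda e^j)|\le\frac54\nu$.

Now let $\phi$ be the restriction of $f$ to any line in the construction. We may take $M=4M_4$, and all data are in error by at most $\frac54\nu$. The absolute values of the weights in \eqref{eq:weights} sum to $2/\rho$ and $4/\rho^2$. So every computed first derivative is within $3\nu/\rho$ of $\phi'(0)$, and every computed second derivative is within $6\nu/\rho^2$ of $\phi''(0)$. This proves the bounds for $\hg$ and for the diagonal of $\hH$.

For $\tau=(a,b,j)$, put $t=e^a+e^b$ and $\phi(\sigma)=f(\lambda e^j+\sigma t)$. By Taylor's theorem,
\[
|\phi''(0)-t^\top Ht|\le2M_3\lambda,\qquad
|\phi'(0)-t^\top\nabla f(0)-\lambda t^\top He^j|\le M_3\lambda^2 .
\]
Let $\beta=M_3\lambda+9\nu/(\lambda\rho)$. Using $\lambda\le\rho$, we obtain
\[
|A_\tau-H_{a,b}|\le M_3\lambda+\frac{9\nu}{\rho^2}\le\beta,\qquad
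|B_\tau-H_{a,j}-H_{b,j}|\le\beta .
\]
The formulas in Items (i) and (iii) become identities when $A_\tau$ and $B_\tau$ are replaced by their targets. Thus the entries in Item (i) have error at most $\frac32\beta$. The entry in Item (ii) has error at most $9\nu/\rho^2\le\beta$. The entries in Item (iii) then have error at most $\frac52\beta$.
\end{proof}

The constants in these entrywise bounds do not depend on $n$. For $n=100$, the GSH, the two-radius Hessian and the GCSH use $5151$, $7726$ and $10101$ evaluations. With exact values and $\lambda=\rho^{3/2}$, the error is $O(\rho^{3/2})$, so the formula has the fractional order of accuracy $3/2$.

\section{Lower bounds}\label{sec:lower}

In this section, we show that the exponents and the counts found above are forced. We allow any derivative order $k$ and any smoothness $s>k$. The points of a method may lie at many different distances from the origin, so they cannot be rescaled to a limiting stencil. We use instead the following inequality, which holds whatever the scales are.

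\begin{lem}\label{lem:key}
Let $1\le J\le k<s$, let $\rho=\eps^{1/s}$ and let $\theta>\E_{k,s}(m,\eps)$. There exist a nonempty set $Y\subset\B$ of at most $m$ points and a form $\ell\in\mathcal L$, with $|\ell(y)|\ge\|y\|$ on $Y$, for which the following holds. Suppose that $p$ is a polynomial of degree at most $2k$, that $Q$ is a form of degree $k$, and that
\[
p(y)=\frac{Q(y)}{\ell(y)^J}\qquad\text{for all }y\in Y,
\]
where the quotient is read as $0$ at $y=0$. Then
\begin{equation}\label{eq:key}
|p_{[k]}|\le C\theta\big(|p|+\rho^{k-J-s}|Q|\big).
\end{equation}
\end{lem}

\begin{proof}
Fix a smooth function $\omega:\R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. For $\ell\in\mathcal L$ and a form $Q$ of degree $k$, define
\[
R_{\ell,Q}(x)=\omega\Big(\frac{\|x\|}\rho\Big)\,\omega\Big(\frac{|\ell(x)|}{\|x\|}\Big)\,\frac{Q(x)}{\ell(x)^J},
\]
with value $0$ wherever one of the cutoffs vanishes. The product of the last two factors is smooth away from the origin and positively homogeneous of degree $k-J$. The first factor vanishes for $\|x\|\le\rho/2$. Hence
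\[
|\partial^\alpha R_{\ell,Q}(x)|\le C|Q|(\rho+\|x\|)^{k-J-|\alpha|}\qquad\text{for }|\alpha|\le s,
\]
and so $\|R_{\ell,Q}\|_s\le C\rho^{k-J-s}|Q|$.

Apply Lemma \ref{lem:gauss} to $\Lambda f=\nabla^kf(0)$ and to the following family: the monomials of degree at most $2k$, and the functions $\rho^{s+J-k}R_{\ell,x^\alpha}$ with $\ell\in\mathcal L$ and $|\alpha|=k$. The size of this family and the norms of its members are bounded independently of $\eps$. Let $Y$ be the resulting set, and choose $\ell$ by Lemma \ref{lem:linear}.

Given $p$ and $Q$ as in the statement, put $f=p-R_{\ell,Q}$. Its coefficient vector in the family has norm at most $|p|+\rho^{k-J-s}|Q|$, and $\nabla^kf(0)=\nabla^kp(0)$. We have $f(y)=0$ if $y\in Y$ is the origin or satisfies $\|y\|\ge\rho$. At any other $y\in Y$,
\[
|f(y)|\le\frac{|Q(y)|}{|\ell(y)|^J}\le C|Q|\rho^{k-J}=C\eps\rho^{k-J-s}|Q| .
\]
Now \eqref{eq:key} follows from \eqref{eq:gauss}.
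\end{proof}

\begin{thm}[Lower bounds for all methods]\label{thm:lower}
Let $s>k\ge1$.
\begin{enumerate}[(i)]
\item For every $m$, we have $\E_{k,s}(m,\eps)\ge c\,\eps^{(s-k)/s}$.
\item If $m<\binom{n+k}k$, then $\E_{k,s}(m,\eps)\ge c$.
\item If $1\le J\le k$ and $m<(1+1/J)\,r_k$, then $\E_{k,s}(m,\eps)\ge c\,\eps^{\frac{s-k+J}{s(J+1)}}$.
\item If $m\le n^2+n$, then $\E_{2,s}(m,\eps)\ge c\,\eps^{\frac{s-1}{2s}}$ for every $s\ge3$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\theta>\E_{k,s}(m,\eps)$, with $k=2$ in Item (iv), and let $\rho=\eps^{1/s}$. It suffices to prove each bound for $\theta$. We may assume that $\theta$ is smaller than a suitable constant, since otherwise there is nothing to prove. In Items (ii)--(iv), $Y$ and $\ell$ are given by Lemma \ref{lem:key}, with $J=1$ in Items (ii) and (iv).

(i) Let $\zeta$ be a smooth compactly supported function that equals $x_1^k$ near the origin. The function $g(x)=\eps\zeta(x/\rho)$ satisfies $\|g\|_s\le C$ and $|g|\le C\eps$. Lemma \ref{lem:gauss}, applied to $g$ alone, gives $\eps\rho^{-k}\le C\theta$.

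(ii) Some polynomial $p$ of degree at most $k$ with $|p|=1$ vanishes on $Y$. For $0\le j\le k$, apply \eqref{eq:key} to $x_1^{k-j}p$ with $Q=0$. This gives $|p_{[j]}|\le C\theta$ for every $j$, so $1\le C\theta$.

(iii) Consider the following equations in unknown forms $Q_0,\dots,Q_J$ of degree $k$:
\begin{equation}\label{eq:chain}
Q_j(y)=\ell(y)\,Q_{j+1}(y),\qquad y\in Y,\quad 0\le j<J .
\end{equation}
There are at most $Jm$ equations and $(J+1)r_k>Jm$ unknowns, so a nonzero solution exists.

The polynomial $Q_j-\ell Q_{j+1}$ vanishes on $Y$, and its part of degree $k$ is $Q_j$. By \eqref{eq:key} with $Q=0$, we have $|Q_j|\le C\theta(|Q_j|+|Q_{j+1}|)$. Since $\theta$ is small, $|Q_j|\le C\theta|Q_{j+1}|$. Therefore
\[
Q_J\ne0\qquad\text{and}\qquad |Q_0|\le C\theta^J|Q_J| .
\]
On the other hand, \eqref{eq:chain} implies that $Q_J=Q_0/\ell^J$ on $Y$. Applying \eqref{eq:key} with $p=Q_J$ and $Q=Q_0$, we find
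\[
|Q_J|\le C\theta\big(|Q_J|+\rho^{k-J-s}|Q_0|\big)\le C\big(\theta+\theta^{J+1}\rho^{k-J-s}\big)|Q_J| .
\]
Hence $\theta^{J+1}\ge c\rho^{s-k+J}$, as claimed.

(iv) Consider the following equations in a scalar $a$ and quadratic forms $Q_0,Q_1$:
\begin{equation}\label{eq:chain2}
a+Q_1(y)=\frac{Q_0(y)}{\ell(y)},\qquad y\in Y,
\end{equation}
where the quotient is again $0$ at the origin. There are $n^2+n+1>m$ unknowns, so a nonzero solution exists. Put $\mu=|a|+|Q_1|$.

The polynomial $Q_0-\ell\cdot(a+Q_1)$ vanishes on $Y$, and its quadratic part is $Q_0$. As in Item (iii), we obtain $|Q_0|\le C\theta\mu$. In particular, $\mu>0$. Any one of the equations \eqref{eq:chain2} gives $|a|\le C(|Q_1|+|Q_0|)$, so $\mu\le C|Q_1|$. Applying \eqref{eq:key} with $p=a+Q_1$ and $Q=Q_0$, we find
\[
\mu\le C|Q_1|\le C\theta\big(\mu+\rho^{1-s}|Q_0|\big)\le C\big(\theta+\theta^2\rho^{1-s}\big)\mu .
\]
Hence $\theta^2\ge c\rho^{s-1}$.
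\end{proof}

The proof of Item (iii) shows why the cost moves in steps. A small sample set must support a chain of the form \eqref{eq:chain}. Accuracy on polynomials makes each member of the chain smaller than the next by a factor $\theta$. Stability under noise limits the total decrease, and hence the length of the chain.

\section{Minimal sample sets for Hessians and quadratic models}\label{sec:min}

We can now determine the accuracy that a given budget allows.

\begin{thm}[Minimax error for the Hessian]\label{thm:main}
Fix $n$ and $m$. As $\eps\to0$,
\[
\E_{2,4}(m,\eps)\asymp
\begin{cases}
1,& m<\frac12(n+1)(n+2),\\[2pt]
\eps^{1/3},&\frac12(n+1)(n+2)\le m<\frac34n(n+1),\\[2pt]
\eps^{3/8},& q_n+1\le m\le n^2+n,\\[2pt]
\eps^{1/2},& m\ge n^2+n+1.
\end{cases}
\]
For any other $m$, we have $c\eps^{3/8}\le\E_{2,4}(m,\eps)\le C\eps^{1/3}$.
\end{thm}

\begin{proof}
The four lower bounds follow from Theorem \ref{thm:lower} with $k=2$ and $s=4$. In order, they are Item (ii), Item (iii) with $J=2$, Item (iv) and Item (i).

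The first upper bound is attained by the zero matrix. Quadratic interpolation on a fixed poised set, scaled by $h$, has Hessian error $O(h+\eps/h^2)$. Taking $h=\eps^{1/3}$ gives the second bound for all $m\ge\frac12(n+1)(n+2)$. The third bound is Theorem \ref{thm:two}. For the fourth, use the $n^2+n+1$ points $0$, $\pm he^i$ and $\pm h(e^i-e^j)$, which form the sample set of the GCSH with $S=h\operatorname{Id}_n$ and $\overline T=-S$. Centered second differences along these lines determine $H$ with error $O(h^2+\eps/h^2)$, and we take $h=\eps^{1/4}$.

Any other $m$ satisfies $\frac12(n+1)(n+2)\le m\le n^2+n$, so the second upper bound and the third lower bound apply.
\end{proof}

Two of the thresholds persist under additional smoothness.

\begin{cor}\label{cor:smooth}
Let $s\ge4$. The least $m$ with $\E_{2,s}(m,\eps)=o(\eps^{1/3})$ lies between $\frac34n(n+1)$ and $q_n+1$. The least $m$ with $\E_{2,s}(m,\eps)=O(\eps^{1/2})$ is $n^2+n+1$.
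\end{cor}

\begin{proof}
We have $\E_{2,s}\le\E_{2,4}$. In Theorem \ref{thm:lower}, the exponent in Item (iii) with $J=k=2$ is $1/3$ for every $s$, and the exponent in Item (iv) is less than $1/2$.
\end{proof}

\begin{remark}
A single radius cannot give the exponent $3/8$ with $m\le n^2+n$. Consider a formula $h^{-2}\sum_{i=1}^mW_i\tf(hy^i)$ that is exact on quadratics, where the points $y^i$ and the matrices $W_i$ are fixed. If it were exact on cubics, then $h=\eps^{1/4}$ would give an error $O(\eps^{1/2})$, contradicting Theorem \ref{thm:lower}(iv). Its worst-case error is therefore at least a constant multiple of $h+\eps/h^2$. This is at least $\eps^{1/3}$ for every $h$.
\end{remark}

A trust-region method needs a gradient as well as a Hessian. For this problem, the window left by Theorem \ref{thm:main} shrinks to a single value of $m$.

\begin{df}[Fully quadratic method]
Let $\kappa>0$ and $0<\Delta\le1$. A method with output $(\hg,\hH)$ is \emph{$\kappa$-fully quadratic at radius $\Delta$} if, for every $4$-admissible pair,
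\[
\mathbb E\Big[\Delta^{-2}\|\hg-\nabla f(0)\|+\Delta^{-1}\|\hH-\nabla^2f(0)\|\Big]\le\kappa .
\]
\end{df}

For a deterministic method, Taylor's theorem then shows that $\hg^\top x+\frac12x^\top\hH x$ is a fully quadratic model of $f-f(0)$ on the ball of radius $\Delta$, in the sense of \cite{CSV}. We omit the constant term, which affects neither the step nor the predicted decrease.

\begin{thm}[Smallest radius of a fully quadratic model]\label{thm:model}
Fix $n$ and $m$.
\begin{enumerate}[(i)]
\item There is a constant $\kappa$, depending only on $n$, for which a $\kappa$-fully quadratic $m$-evaluation method exists at radius $\eps^{1/3}$ if $m\ge\frac12(n+1)(n+2)$, and at radius $\eps^{3/8}$ if $m\ge q_n+1$.
\item If an $m$-evaluation method is $\kappa$-fully quadratic at radius $\Delta$, then $\Delta\ge c\eps^{3/8}$. If also $m<q_n$, then $\Delta\ge c\eps^{1/3}$. Here $c$ may depend on $\kappa$.
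\end{enumerate}
\end{thm}

\begin{proof}
Item (i) follows from quadratic interpolation at radius $\eps^{1/3}$ and from Theorem \ref{thm:two}. Theorem \ref{thm:lower}(i), with $k=1$ and $s=4$, gives $\kappa\Delta^2\ge c\eps^{3/4}$. This is the first claim of Item (ii).

Now let $m<q_n$, and allow all constants to depend on $\kappa$. We may assume that $\Delta$ is small. Apply Lemma \ref{lem:gauss} to the monomials of degrees $1$, $2$ and $3$, with
\[
\Lambda f=\big(\Delta^{-2}\nabla f(0),\ \Delta^{-1}\nabla^2f(0)\big).
\]
Let $Y$ be the resulting set, and put $Z=Y/\Delta$. For a polynomial $p$ of degree at most $3$ with $p(0)=0$, insert $f(x)=\Delta^3p(x/\Delta)$ into \eqref{eq:gauss}. We have $|f|\le\Delta|p_{[1]}+p_{[2]}|+|p_{[3]}|$. Since $\Delta$ is small, the first of these terms can be absorbed on the left, which gives
\begin{equation}\label{eq:model}
|p_{[1]}+p_{[2]}|\le C\Big(|p_{[3]}|+\Delta^3\eps^{-1}\max_Z|p|\Big).
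\end{equation}

Choose $\ell\in\mathcal L$ with $|\ell(z)|\ge\|z\|$ on $Z$. The polynomials of degree at most $2$ with no constant term form a space of dimension $n(n+3)/2$. Since $2m<3n(n+3)/2$, there are three such polynomials $P_0,P_1,P_2$, not all zero, with
\[
P_0=\ell P_1\quad\text{and}\quad P_1=\ell P_2\qquad\text{on }Z.
\]
Applying \eqref{eq:model} to $P_j-\ell P_{j+1}$ gives $|P_j|\le C|P_{j+1}|$ for $j=0,1$. Thus $P_2\ne0$ and $|P_0|\le C|P_2|$.

Let $z\in Z$. If $\|z\|\le1$, then $|P_2(z)|\le C|P_2|$. If $\|z\|>1$, then
\[
|P_2(z)|=\frac{|P_0(z)|}{\ell(z)^2}\le C|P_0|\le C|P_2| .
\]
Applying \eqref{eq:model} to $P_2$ now gives $|P_2|\le C\Delta^3\eps^{-1}|P_2|$, so $\Delta^3\ge c\eps$.
\end{proof}

Note that $q_n+1$ is about $3/2$ times the size of a set poised for quadratic interpolation. At that budget the attainable radius drops to order $\eps^{3/8}$, and no larger fixed budget improves this order.

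\section{Higher-order derivatives}\label{sec:higher}

In this section, we show that Theorem \ref{thm:lower}(iii) is asymptotically sharp for every $k$ and $J$ when $s=k+2$. Each offset line will provide $J$ pieces of information about $\nabla^kf(0)$ from $J+1$ evaluations.

We first need lines on which these pieces are independent. Sharper statements belong to the theory of interpolation on curvilinear schemes \cite{CM}, but the following elementary lemma suffices. We write $\partial_u$ for the derivative in direction $u$.

\begin{lem}\label{lem:lines}
Let $1\le J\le k$, and let $\mathcal N$ be a space of forms of degree $k$ with $\dim\mathcal N>\binom{n+J-2}n$. Then there are $u,v\in\R^n$ such that the functionals $F\mapsto\partial_u^jF(v)$, $0\le j<J$, are linearly independent on $\mathcal N$.
\end{lem}

\begin{proof}
Let $\mu\ge1$ be the largest dimension of the restriction of $\mathcal N$ to a line, and suppose that it is attained on $\{v+\sigma u:\sigma\in\R\}$. The Wronskian of linearly independent polynomials is not identically zero. After moving $v$ along the line, we may therefore assume that the functionals $\partial_u^jF(v)$, $0\le j<\mu$, are independent on $\mathcal N$. If $\mu\ge J$, we are done.

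Suppose that $\mu<J$. The independence persists when $u$ is replaced by any nearby $u'$. By maximality of $\mu$, these $\mu$ functionals determine the restriction of $F\in\mathcal N$ to the line through $v$ in direction $u'$. If all derivatives of $F$ of order at most $J-2$ vanish at $v$, then $F$ vanishes on all these lines. Their union contains an open set, so $F=0$. Hence $\dim\mathcal N$ is at most the number $\binom{n+J-2}n$ of such derivatives, a contradiction.
\end{proof}

\begin{thm}[Cost of the $k$th derivative]\label{thm:higher}
Let $k\ge1$, and put
\[
\gamma_J=\frac{J+1}{J(k+2)},\qquad 1\le J\le k+1,
\]
so that $\frac1{k+1}=\gamma_{k+1}<\dots<\gamma_1=\frac2{k+2}$. Let $m_k(n,\gamma)$ be the least $m$ such that $\E_{k,k+2}(m,\eps)=O(\eps^\gamma)$ as $\eps\to0$.
\begin{enumerate}[(i)]
\item If $0<\gamma\le\gamma_{k+1}$, then $m_k(n,\gamma)=\binom{n+k}k$.
\item If $1\le J\le k$ and $\gamma_{J+1}<\gamma\le\gamma_J$, then
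\[
\Big(1+\frac1J\Big)r_k\ \le\ m_k(n,\gamma)\ \le\ \Big(1+\frac1J\Big)r_k+(k+2)\left[\binom{n+k-2}{k-1}+\binom{n+J-2}{n}\right].
\]
In particular, $m_k(n,\gamma)/r_k\to1+1/J$ as $n\to\infty$.
\item If $\gamma>\gamma_1$, then no finite $m$ suffices.
\end{enumerate}
\end{thm}

\begin{proof}
All the lower bounds follow from Theorem \ref{thm:lower} with $s=k+2$, because the exponent in its Item (iii) is then $\gamma_{J+1}$. The upper bound in Item (i) is attained by interpolation of degree $k$ on a fixed poised set scaled by $\eps^{1/(k+1)}$. It remains to prove the upper bound in Item (ii). Put
\[
\rho=\eps^{1/(k+2)},\qquad \lambda=\rho^{1+1/J}=\eps^{\gamma_J}.
\]

\medskip\noindent\textbf{Step 1: the sample set.}
Begin with the space of all forms of degree $k$. As long as Lemma \ref{lem:lines} applies, choose a pair $(u,v)$ and pass to the common kernel of its $J$ functionals. This produces a set $\mathcal P$ of at most $r_k/J$ pairs. The space that remains has dimension at most $\binom{n+J-2}n$. Choose at most that many vectors so that no nonzero form in this space vanishes at all of them.

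Add $\binom{n+k-2}{k-1}$ further vectors, so that no nonzero form of degree $k-1$ vanishes at all of them. Multiplication by powers of $x_1$ shows that the same then holds in every lower degree. Let $\mathcal W$ be the set of all the chosen vectors. By equivalence of norms, every form $F$ of degree $k$ satisfies
\begin{equation}\label{eq:norming}
|F|\le C\Big(\max_{(u,v)\in\mathcal P,\ j<J}|\partial_u^jF(v)|+\max_{w\in\mathcal W}|F(w)|\Big).
\end{equation}
Define
\[
Y=\{i\rho w:\ w\in\mathcal W,\ 0\le i\le k+1\}\ \cup\ \{\lambda u+i\rho v:\ (u,v)\in\mathcal P,\ 1\le i\le J+1\}.
\]
The size of $Y$ satisfies the stated bound. Its points lie within $C\rho$ of the origin, so $Y\subset\B$ for small $\eps$.

Let $\|f\|_{k+2}\le1$ and $\max_Y|f|\le\eps$. Denote by $F_j$ the part of degree $j$ of the Taylor expansion of $f$ at the origin. By Lemma \ref{lem:HB}, it suffices to show that $|F_k|\le C\lambda$. Taylor's theorem gives
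\begin{equation}\label{eq:taylor}
|F_0+F_1+\dots+F_{k+1}|\le C\eps\qquad\text{on }Y .
\end{equation}

\medskip\noindent\textbf{Step 2: lines through the origin.}
For $w\in\mathcal W$, invert the Vandermonde system given by \eqref{eq:taylor} at the $k+2$ points $i\rho w$. We obtain $|F_j(w)|\rho^j\le C\eps$ for $0\le j\le k+1$. Consequently
\begin{equation}\label{eq:w}
|F_k(w)|\le C\rho^2\le C\lambda .
\end{equation}
By the choice of $\mathcal W$, we also have $|F_j|\rho^j\le C\eps$ for $j<k$. Thus \eqref{eq:taylor} reduces to $|F_k+F_{k+1}|\le C\eps$ on $Y$.

\medskip\noindent\textbf{Step 3: offset lines.}
Fix $(u,v)\in\mathcal P$, and expand
\[
(F_k+F_{k+1})(\lambda u+\sigma v)=\sum_{j=-1}^{k}a_j\sigma^{k-j}.
\]
Since $|F_{k+1}|\le C$, we have
\begin{equation}\label{eq:aj}
\Big|a_j-\frac{\lambda^j}{j!}\partial_u^jF_k(v)\Big|\le C\lambda^{j+1}\qquad\text{for }0\le j\le k .
\end{equation}
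At the nodes $\sigma=\rho,\dots,(J+1)\rho$, the terms with $j\ge J$ are bounded by
\[
C(|F_k|+\lambda)\lambda^J\rho^{k-J}=C(|F_k|+\lambda)\rho^{k+1}.
\]
The other terms involve $J+1$ consecutive powers of $\sigma$, and there are $J+1$ distinct nonzero nodes. Inverting this Vandermonde system, and using $\eps=\rho^{k+2}$ and $\lambda\le\rho$, gives
\[
|a_j|\rho^{k-j}\le C\rho^{k+1}(\rho+|F_k|)\qquad\text{for }-1\le j<J .
\]
For $0\le j<J$ we have $\rho(\rho/\lambda)^j=\rho^{1-j/J}\le\rho^{1/J}$. Together with \eqref{eq:aj}, this yields
\[
|\partial_u^jF_k(v)|\le C\lambda+C\rho^{1/J}(\rho+|F_k|)\le C\lambda+C\rho^{1/J}|F_k| .
\]
Substituting this bound and \eqref{eq:w} into \eqref{eq:norming}, we obtain $|F_k|\le C\lambda+C\rho^{1/J}|F_k|$. For small $\eps$, it follows that $|F_k|\le C\lambda$.
\end{proof}

For $k=1$ there is no intermediate step, and the costs per entry $1$ and $2$ are those of forward and centered differences. The Hessian is the first derivative for which a new regime appears. For $k=3$, the exponents $\frac14$, $\frac4{15}$, $\frac3{10}$ and $\frac25$ cost asymptotically $1$, $\frac43$, $\frac32$ and $2$ evaluations per distinct entry.

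\section{Conclusion}\label{sec:conc}

We have found the order of the minimax error for the Hessian of a $\mathcal C^4$ function, for every fixed budget outside a window of $O(n)$ values. The GSH and the GCSH attain the optimal order of error at their own budgets, among all adaptive and randomized methods. Between them lies a regime that begins at about $\frac34n^2$ evaluations. Its optimal exponent is $3/8$, and it is attained by using two radii of different orders. The same mechanism gives the threshold for fully quadratic models to within one evaluation, and the asymptotic cost of every exponent for the $k$th derivative of a $\mathcal C^{k+2}$ function.

Several questions remain. The first is to settle the budgets $\frac34n(n+1)\le m\le q_n$ in Theorem \ref{thm:main}, and the budget $m=q_n$ in Theorem \ref{thm:model}.

The second concerns smoother functions. Corollary \ref{cor:smooth} holds for every $s\ge4$. However, for $s\ge5$ and $q_n<m\le n^2+n$, our results only place the best exponent between $3/8$ and $(s-1)/(2s)$.

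Finally, the results describe rates as $\eps\to0$, and we have not tracked how the constants in the lower bounds depend on $n$ and $m$. The ratio between $\eps^{1/3}$ and $\eps^{3/8}$ is only $\eps^{-1/24}$, so constants matter at ordinary working precision. Optimizing the nodes of the two-radius Hessian and testing it numerically are left for future work.

\end{document}
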